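# Competing Prediction Algorithms: A Short Proof of Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Porat and Tennenholtz showed that competing predictors of finite pseudo-dimension can learn an approximate pure Nash equilibrium from a sample. Their main theorem states that empirical payoffs converge uniformly over all strategy profiles. We give a short, self-contained proof of this theorem and of the resulting learning guarantee, with smaller constants in both. The probabilistic part rests on one identity: we multiply out a sum of products, and every non-constant term has mean zero. No random signs, random permutations or moment generating functions are needed, and the only tail bound used is Markov's inequality.

## 1 Introduction

A firm that sells predictions gains more from a satisfied customer when its rivals fail to satisfy him. Its best predictor therefore depends on the predictors of the other firms. Ben-Porat and Tennenholtz [1, 2] model this interaction as a game whose players see only a sample of the users. They prove that better-responding on the sample leads, with high probability, to an approximate equilibrium for the entire population.

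Convergence of the dynamics follows quickly from a potential function. Nearly all the work goes into their uniform convergence theorem ([1, Theorem 1], [2, Theorem 3.5]). Suppose there are $N$ players whose pseudo-dimensions sum to $d$. The theorem bounds the probability that a sample of size $m$ misestimates some payoff by $\epsilon$ by

$$4N(2em)^{10d}e^{-\epsilon^2m/8}. \tag{1}$$

We obtain the smaller bound $2N(4m+1)^de^{-\epsilon^2m/2}$ from one count and one expectation.

**Related work.** The proof in [1], whose structure is retained in [2], first bounds the VC dimension of an auxiliary class and then converts it into a growth bound. It thus applies the Sauer–Shelah lemma [11, 13] twice. It continues along the four steps of Vapnik and Chervonenkis [15]: symmetrization by Chebyshev's inequality, random permutations, reduction to a finite class, and Hoeffding's inequality.

The shortest alternative to these four steps that we know is the exponential-moment argument, of which Portier [9] gives a recent version. It brings in a second sample by Jensen's inequality, inserts random signs, conditions on both samples, and applies a sub-Gaussian bound to each restriction of the class. That route also yields the constant in our Lemma 2.

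Our ingredients have the following origins. The second sample and its exchange symmetry come from [15], and Catoni [3] averages exponential weights over the restrictions to an enlarged sample. The product we use is the wealth of a Kelly bettor [7]. Waudby-Smith and Ramdas [16] apply such products to a single mean, and Jang et al. [6] apply them to PAC-Bayes bounds. Closest is the two-sample product of Shekhar and Ramdas [12], who use it for sequential testing. Our count combines the two-threshold encoding of [1] with the linear-algebra proof of the Sauer–Shelah lemma [5, 14]. The potential is Rosenthal's [10, 8], and it is used as in [1].

**Our contribution.** The new step is the proof of Lemma 2. We sum the two-sample product over all restrictions of the class, and compute the mean of this sum exactly. Each factor is affine in the function values, which has two consequences. First, the second sample integrates out of a product exactly, so no symmetrization inequality is needed. Second, all fluctuation terms cancel in expectation, so no concentration estimate is needed. What remains is a deterministic inequality for the logarithm.

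We also count satisfaction patterns directly, which removes the intermediate VC bound and the factor 10 in (1). The proofs below invoke none of the cited results.

## 2 Problem definition

We recall the terminology and the model of [1].

**Game theory.** Each player $i\in[N]$ has a nonempty strategy space $\mathcal H_i$ and a payoff function $\pi_i$ on $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N$. For a profile $\boldsymbol h\in\mathcal H$, we write $\boldsymbol h_{-i}$ for the strategies of the players other than $i$. A unilateral deviation is a *better response* if it raises the deviator's payoff, and an *$\epsilon$-better response* if it raises it by at least $\epsilon$. A profile is an *$\epsilon$-PNE* if no deviation gains more than $\epsilon$, and a *pure Nash equilibrium* (PNE) if no deviation gains at all.

**Learning theory.** A class $H$ of real functions *pseudo-shatters* a sequence $x_1,\dots,x_k$ if, for some $r_1,\dots,r_k$, the vectors $(h(x_j)-r_j)_{j\le k}$ with $h\in H$ realize all $2^k$ patterns of strict signs. The largest such $k$ is the *pseudo-dimension* $\mathrm{Pdim}(H)$. For a class $\mathcal G$ and a set $A$, we denote by $\mathcal G|_A$ the set of distinct restrictions to $A$ of members of $\mathcal G$.

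### 2.1 Model

A user is a triple $z=(x,y,t)\in\mathcal Z$ consisting of an instance, a real label and a tolerance $t\ge0$. Users are drawn from an unknown distribution $\mathcal D$. A strategy is a real function $h$ of the instance, and $\mathcal I(z,h)=\mathbf 1[\,|h(x)-y|\le t\,]$ indicates whether it satisfies $z$. Let $c(z;\boldsymbol h)$ be the number of strategies in $\boldsymbol h$ that satisfy $z$. The players using them share one unit equally:

$$w_i(z;\boldsymbol h)=\begin{cases}1/c(z;\boldsymbol h)&\text{if }\mathcal I(z,h_i)=1,\\0&\text{otherwise.}\end{cases}$$

The payoffs in the actual game, and in the *empirical game* on a sample $\mathcal S=(z_1,\dots,z_m)$, are

$$\pi_i(\boldsymbol h)=\mathbb E_{z\sim\mathcal D}\,w_i(z;\boldsymbol h),\qquad \pi_i^{\mathcal S}(\boldsymbol h)=\frac1m\sum_{j=1}^m w_i(z_j;\boldsymbol h).$$

As in [1], every player has an oracle that finds an empirical $\epsilon$-better response, or reports that there is none, in time $\mathrm{poly}(1/\epsilon,m,N)$. We also adopt the usual convention, implicit in [1], that suprema over the classes and sums over their restrictions are measurable. This is automatic for countable classes of measurable functions.

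## 3 Meta algorithm and analysis

Assume that $d_i=\mathrm{Pdim}(\mathcal H_i)$ is finite for every $i$, and let $d=\sum_i d_i$. Subsection 3.1 establishes uniform convergence, Subsection 3.2 treats the empirical game, and Subsection 3.3 combines the two. Complete proofs are in Appendix A.

### 3.1 Uniform convergence in probability

Payoffs depend on a strategy only through the users it satisfies, so we begin by counting the possibilities.

**Lemma 1.** *For any users $z_1,\dots,z_n$, there are at most $(2n+1)^{d_i}$ distinct vectors $(\mathcal I(z_1,h),\dots,\mathcal I(z_n,h))$ with $h\in\mathcal H_i$.*

The next lemma turns a count into a probability bound. We write $\mathbb Eg$ for $\mathbb E_{z\sim\mathcal D}\,g(z)$.

**Lemma 2.** *Let $\mathcal G$ be a class of functions $\mathcal Z\to[0,1]$ with at most $K$ restrictions to any set of at most $2m$ points. For every $\epsilon\in(0,1)$,*

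$$\Pr_{\mathcal S\sim\mathcal D^m}\Big(\exists g\in\mathcal G:\ \frac1m\sum_{j=1}^m g(z_j)-\mathbb Eg\ge\epsilon\Big)\le Ke^{-\epsilon^2m/2}.$$

The proof draws an independent sample $\mathcal S'=(z_1',\dots,z_m')\sim\mathcal D^m$ and considers, for $\lambda\in(0,1)$, the single random variable

$$W=\sum_{f\in\mathcal G|_{\mathcal S\cup\mathcal S'}}\ \prod_{j=1}^m\Big(1+\lambda\big(f(z_j)-f(z_j')\big)\Big). \tag{2}$$

Its mean is exactly the expected number of summands. Yet if $\mathcal S$ overestimates even one function, then for a suitable $\lambda$ the mean of $W$ given $\mathcal S$ is exponentially large. Such samples must therefore be rare.

Applying Lemma 2 to the players' shares gives the main theorem.

**Theorem 1.** *For every integer $m\ge1$ and every $\epsilon>0$,*

$$\Pr_{\mathcal S\sim\mathcal D^m}\Big(\exists i\in[N]:\ \sup_{\boldsymbol h\in\mathcal H}\big|\pi_i(\boldsymbol h)-\pi_i^{\mathcal S}(\boldsymbol h)\big|\ge\epsilon\Big)\le 2N(4m+1)^de^{-\epsilon^2m/2}.$$

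Since $4m+1\le5m\le2em$, this bound is smaller than (1) for all values of the parameters.

### 3.2 Existence of a PNE in empirical games

We next need the players to reach an equilibrium on the sample. They do, because each payoff is a marginal contribution to one bounded function.

**Lemma 3.** *Every empirical game has a PNE, and every sequence of better responses in it is finite. Every $\epsilon$-better-response dynamics stops at an empirical $\epsilon$-PNE after at most $(1+\ln N)/\epsilon$ moves.*

### 3.3 Learning $\epsilon$-PNE with high probability

For $\epsilon,\delta\in(0,1)$, define

$$m(\epsilon,\delta)=\Big\lceil\frac4{\epsilon^2}\Big(d\ln\frac{20d}{\epsilon^2}+\ln\frac{2N}\delta\Big)\Big\rceil,$$

where the first summand is zero if $d=0$.

**Lemma 4.** *If $m\ge m(\epsilon,\delta)$, then the probability in Theorem 1 is at most $\delta$.*

We can now analyze the algorithm of [1].

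> **Algorithm.** Input: $\epsilon,\delta\in(0,1)$.
> 1. Draw $\mathcal S\sim\mathcal D^m$ for a fixed $m\ge m(\epsilon/4,\delta)$.
> 2. Start from any profile. While some player has an empirical $\epsilon/2$-better response, let any such player make any such move.
> 3. Return the final profile.

**Corollary 1.** *With probability at least $1-\delta$, every empirical $\epsilon/2$-PNE, and in particular the algorithm's output, is an $\epsilon$-PNE of the actual game. The algorithm makes at most $2(1+\ln N)/\epsilon$ moves and runs in time $\mathrm{poly}(1/\epsilon,m,N)$. For $m=m(\epsilon/4,\delta)$, this is $\mathrm{poly}(1/\epsilon,N,d,\log(1/\delta))$.*

The sample sizes prescribed in [1] and [2] are both at least $\frac{1280d}{\epsilon^2}\ln\frac{640d}{\epsilon^2}+\frac{64}{\epsilon^2}\ln\frac{4N}{\delta}$. Corollary 1 requires only $\frac{64d}{\epsilon^2}\ln\frac{320d}{\epsilon^2}+\frac{64}{\epsilon^2}\ln\frac{2N}{\delta}$, so it covers both versions.

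## 4 Discussion

Theorem 1 uses only two properties of the shares: they lie in $[0,1]$, and they are determined by the user and the set of players who satisfy him. It therefore holds for every sharing rule of this kind. Equal sharing matters only in Lemma 3.

The exactness of the computation also has a quantitative benefit. Because the second sample integrates out, it adds no variance. Appendix B shows that the same variable $W$ gives the exponent $2\epsilon^2m/(1+4\epsilon)$ for $\epsilon<1/4$. As $\epsilon\to0$, the constant 2 is optimal even for a single fair coin. Devroye [4] attains that constant by counting restrictions to $m^2$ points, whereas here $2m$ points suffice.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** Record for each $h\in\mathcal H_i$ the $2n$ bits

$$\mathbf 1[h(x_j)\ge y_j-t_j],\qquad \mathbf 1[h(x_j)>y_j+t_j]\qquad(j\in[n]).$$

The difference of the $j$-th pair is $\mathcal I(z_j,h)$. It therefore suffices to bound the size of the set $V\subseteq\{0,1\}^{2n}$ of records.

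On any set $J$ of $d_i+1$ coordinates, $V$ misses some pattern $b\in\{0,1\}^J$. Otherwise, choose one function for each pattern. At the instance belonging to a coordinate of $J$, the chosen functions with bit 1 take strictly larger values than those with bit 0. There are finitely many of them, so a threshold fits strictly between the two groups. These thresholds witness the pseudo-shattering of $d_i+1$ instances, a contradiction.

Hence $\prod_{k\in J}(v_k+b_k-1)=0$ for all $v\in V$. This expresses $\prod_{k\in J}v_k$, on $V$, as a linear combination of shorter products. Every real function on $V$ is a multilinear polynomial in the coordinates. By repeated shortening, the products of at most $d_i$ coordinates span $\mathbb R^V$. There are at most $(2n+1)^{d_i}$ such products, so $|V|\le(2n+1)^{d_i}$. ∎

**Proof of Lemma 2.** Multiplying out (2) gives

$$W=\sum_{J\subseteq[m]}\lambda^{|J|}\sum_{f\in\mathcal G|_{\mathcal S\cup\mathcal S'}}\ \prod_{j\in J}\big(f(z_j)-f(z_j')\big).$$

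If $J\ne\emptyset$, exchange $z_j$ and $z_j'$ for one $j\in J$. This preserves the joint distribution and the set $\mathcal S\cup\mathcal S'$, and it negates the inner sum. That sum therefore has mean zero. Only $J=\emptyset$ remains, so

$$\mathbb E\,W=\mathbb E\,\big|\mathcal G|_{\mathcal S\cup\mathcal S'}\big|\le K. \tag{3}$$

Now fix $\mathcal S$ and any $g\in\mathcal G$, and put $u_j=g(z_j)-\mathbb Eg\in[-1,1]$. The summands in (2) are nonnegative, and one of them belongs to the restriction of $g$. Since the $z_j'$ are independent,

$$\mathbb E_{\mathcal S'}W\ \ge\ \mathbb E_{\mathcal S'}\prod_{j=1}^m\Big(1+\lambda\big(g(z_j)-g(z_j')\big)\Big)=\prod_{j=1}^m(1+\lambda u_j). \tag{4}$$

Take $\lambda=\epsilon$, and suppose the $u_j$ have average at least $\epsilon$. The concave function $u\mapsto\ln(1+\epsilon u)$ lies above its chord on $[-1,1]$, and this chord is increasing. Thus

$$\frac1m\sum_{j=1}^m\ln(1+\epsilon u_j)\ \ge\ \frac{1+\epsilon}2\ln(1+\epsilon)+\frac{1-\epsilon}2\ln(1-\epsilon)=\sum_{k\ge1}\frac{\epsilon^{2k}}{2k(2k-1)}\ \ge\ \frac{\epsilon^2}2.$$

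So $\mathbb E_{\mathcal S'}W\ge e^{\epsilon^2m/2}$ for every $\mathcal S$ in the event of the lemma. Markov's inequality and (3) finish the proof. ∎

**Proof of Theorem 1.** The event is empty if $\epsilon>1$, so assume $\epsilon\le1$. Let $\mathcal G$ consist of the functions $w_i(\cdot\,;\boldsymbol h)$ and $1-w_i(\cdot\,;\boldsymbol h)$ for all $i$ and $\boldsymbol h$. On any $2m$ users, the players' satisfaction vectors determine all shares. By Lemma 1, $\mathcal G$ has at most

$$K=2N\prod_{i=1}^N(4m+1)^{d_i}=2N(4m+1)^d$$

restrictions to these users. For every $\epsilon'\in(0,\epsilon)$, the event of the theorem implies that the sample mean of some $g\in\mathcal G$ exceeds $\mathbb Eg$ by at least $\epsilon'$. Apply Lemma 2 and let $\epsilon'\uparrow\epsilon$. ∎

**Proof of Lemma 3.** Define

$$\Phi(\boldsymbol h)=\frac1m\sum_{j=1}^m\ \sum_{k=1}^{c(z_j;\boldsymbol h)}\frac1k,$$

and define $\Phi(\boldsymbol h_{-i})$ in the same way with player $i$ left out. Adding player $i$ increases the $j$-th inner sum by exactly $w_i(z_j;\boldsymbol h)$. Hence $\pi_i^{\mathcal S}(\boldsymbol h)=\Phi(\boldsymbol h)-\Phi(\boldsymbol h_{-i})$, and a unilateral deviation changes $\Phi$ by the deviator's gain.

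The function $\Phi$ takes finitely many values, all in $[0,1+\ln N]$. It therefore has a maximizer, which is a PNE. It can increase only finitely often, and it can increase by $\epsilon$ or more at most $(1+\ln N)/\epsilon$ times. A profile with no $\epsilon$-better response is an $\epsilon$-PNE. ∎

**Proof of Lemma 4.** The case $d=0$ is immediate. For $d\ge1$, the inequality $\ln x\le x$ gives

$$d\ln(4m+1)\le d\ln(5m)=d\ln\frac{20d}{\epsilon^2}+d\ln\frac{\epsilon^2m}{4d}\le d\ln\frac{20d}{\epsilon^2}+\frac{\epsilon^2m}4.$$

The logarithm of the bound in Theorem 1 is thus at most $\ln(2N)+d\ln\frac{20d}{\epsilon^2}-\frac{\epsilon^2m}4$. For $m\ge m(\epsilon,\delta)$, this is at most $\ln\delta$. ∎

**Proof of Corollary 1.** By Lemma 4, with probability at least $1-\delta$ all empirical payoffs are within $\epsilon/4$ of the actual ones. In that case, every empirical $\epsilon/2$-PNE $\boldsymbol h$ and every deviation $h_i'$ satisfy

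$$\pi_i(h_i',\boldsymbol h_{-i})-\pi_i(\boldsymbol h)\le\pi_i^{\mathcal S}(h_i',\boldsymbol h_{-i})-\pi_i^{\mathcal S}(\boldsymbol h)+\frac\epsilon2\le\epsilon.$$

By Lemma 3, the algorithm reaches such a profile within $2(1+\ln N)/\epsilon$ moves. Each move, and the final check, takes at most $N$ oracle calls. ∎

## B Additional claims and proofs

The following refinement is used only in Section 4.

**Claim 1.** *For $0<\epsilon<1/4$, Lemma 2 and Theorem 1 hold with $\epsilon^2m/2$ replaced by $2\epsilon^2m/(1+4\epsilon)$.*

**Proof.** Let $g$ have mean $p$ and sample mean $q\ge p+\epsilon$. Each $u_j$ lies in $[-p,1-p]$. Taking the chord over this shorter interval gives

$$\frac1m\sum_{j=1}^m\ln(1+\lambda u_j)\ \ge\ L(\lambda):=q\ln\big(1+\lambda(1-p)\big)+(1-q)\ln(1-\lambda p).$$

We have $L(0)=0$, and for $0\le\lambda\le4\epsilon$,

$$L'(\lambda)=\frac{q-p-\lambda p(1-p)}{\big(1+\lambda(1-p)\big)(1-\lambda p)}\ \ge\ \frac{\epsilon-\lambda/4}{1+4\epsilon}.$$

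Integrating yields $L(4\epsilon)\ge2\epsilon^2/(1+4\epsilon)$. Now use (3), (4) and Markov's inequality with $\lambda=4\epsilon$. The deduction of Theorem 1 is unchanged. ∎
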